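\documentclass[envcountsame,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\mr}{\le_{\mathrm m}}
\newcommand{\tr}{\le_{\mathrm t}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Tran}{\mathrm{Tran}}
\newcommand{\May}{\mathrm{May}}
\newcommand{\Must}{\mathrm{Must}}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\clock}{\mathit{clock}}

\title{On Modal and Thorough Refinement:\\ Full Abstraction and
the Complexity of Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
We study the gap between modal and thorough refinement on finite modal
transition systems (MTS) and their Boolean and parametric extensions (BMTS,
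PMTS), with inconsistent states pruned. Firstly, we prove that modal
refinement is fully abstract: it is the largest relation inside thorough
refinement that is preserved by parallel composition, provided a context may
interleave one fresh action. Secondly, we decide whether a given specification
is complete, i.e.\ whether all its thorough refinements are modal refinements.
This problem is EXPTIME-complete within each of the three classes, but it is
solvable in polynomial time for an MTS that is to be refined by arbitrary BMTS
or PMTS. Finally, we show that every specification has an equivalent complete
BMTS. In the worst case this takes doubly exponentially many states for MTS
and BMTS and triply exponentially many for PMTS, and within the class of MTS
such a repair may be impossible.
\end{abstract}

\section{Introduction}

A formalism for component-based design is only as useful as its notion of
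refinement. This notion should be \emph{sound}, so that a design step never
admits new implementations, and \emph{compositional}, so that components can
be refined one at a time. Ideally it is also \emph{complete}, so that no
harmless step is rejected.

The \emph{modal transition systems} (MTS) of Larsen and Thomsen~\cite{LT88}
describe a component by the transitions it must have and those it may have.
\emph{Boolean} MTS (BMTS) constrain the outgoing transitions by an arbitrary
formula, and \emph{parametric} MTS (PMTS) add choices that are made once for
the whole system~\cite{BKL11}. All three come with two notions of refinement.
\emph{Thorough refinement} is inclusion of the sets of implementations, and is
EXPTIME-complete already on MTS~\cite{BKLS12}. \emph{Modal refinement} is a
simulation-like relation. It is sound, compositional and cheaper to check, but
incomplete~\cite{LNW07}.

The standard way to regain completeness is determinism. The two refinements
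agree when the specification being refined is a deterministic
MTS~\cite{BKLS09}. K\v ret\'insk\'y and Sickert~\cite{KS13} extended this to
deterministic BMTS, showed that it fails for deterministic PMTS, and used
deterministic hulls to approximate thorough refinement in the remaining cases.
This leaves three basic questions. Is modal refinement just one approximation
among many, or does it have a semantic meaning of its own? For exactly which
specifications does it lose nothing? Can the loss be repaired by rewriting the
specification?

\paragraph{\bf Our contribution}
We answer the three questions for finite MTS, BMTS and PMTS. As usual, we
assume that transitions to inconsistent states have been pruned, which is no
restriction on MTS.

For the first question, let $\clock$ be the one-state process that repeats a
fresh action. We prove that $s$ modally refines $t$ if and only if
$s\parallel\clock$ thoroughly refines $t\parallel\clock$, where $\parallel$ is
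interleaving. Thus every step that modal refinement rejects is actually
unsound in some context. No sound refinement that is compositional in this
sense can improve on modal refinement, at any computational cost.

The second question quantifies over infinitely many refining systems, with an
EXPTIME-hard condition on each. We show that thorough refinement can be
eliminated from it. If a specification is incomplete, then some system fails
to refine it modally although the result of a \emph{single case distinction}
in that system does. This gives an algorithm of optimal complexity.

In summary:
\begin{itemize}
\item Modal refinement is the largest precongruence contained in thorough
refinement, when contexts may interleave a fresh action
(Theorem~\ref{thm:fa}).
\item The MTS that are complete against all BMTS and PMTS have a structural
characterization, which can be tested in polynomial time
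(Theorem~\ref{thm:core}).
\item Completeness within MTS, within BMTS and within PMTS is EXPTIME-complete
(Theorem~\ref{thm:exp}).
\item An equivalent complete BMTS always exists. Its worst-case number of
states is doubly exponential for MTS and BMTS and triply exponential for PMTS.
Some MTS have no equivalent MTS that is complete, even within MTS
(Theorems~\ref{thm:up}--\ref{thm:none}).
\end{itemize}

\paragraph{\bf Related work}
The closest results are the sufficient conditions of~\cite{BKLS09,KS13}, see
also~\cite{BKL15}. That a composition of MTS may have more implementations
than the compositions of implementations goes back to~\cite{HL89}. Bujtor and
Vogler~\cite{BV15} and Basile~\cite{Bas23} obtain completeness by changing the
refinement relation, whereas we keep the standard ones. L\"uttgen and
Vogler~\cite{LV10} prove full abstraction of ready simulation in a different
specification theory. We are not aware of an earlier characterization of modal
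refinement as the compositional part of thorough refinement.

Completeness has two analogues elsewhere. In three-valued model checking these
are the semantically self-minimizing formulae~\cite{GH05,AH09}. In automata
theory they are the guidable automata, which simulate every automaton with a
smaller language. Every regular tree language has one~\cite{CL08}, and their
size and recognition are studied in~\cite{Loe09}; for words,
see~\cite{BHLP24}. Our doubly exponential bounds are counterparts of that line
of work. The difference here is that an implementation may contain several
copies of a successor, each resolving its choices differently, and that MTS
have no disjunction.

Our reduction to a single case distinction is modelled on the consensus
theorem for prime implicants~\cite{Qui55}, and is similar in spirit to token
games~\cite{BK18}. The hardness proofs go through common implementations, a
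problem shown EXPTIME-hard for MTS in~\cite{AHL09}. We need instances whose
members are themselves complete, and so give our own encoding.

\paragraph{\bf Outline of the paper}
Section~\ref{sec:def} fixes the notation and Section~\ref{sec:fa} proves full
abstraction. Complete specifications are introduced in
Section~\ref{sec:complete}, recognized in Section~\ref{sec:check} and
constructed in Section~\ref{sec:repair}. Section~\ref{sec:concl} concludes.
The more technical proofs are in the appendix.

\section{Modal Transition Systems and Their Refinements}\label{sec:def}

We use the definitions of~\cite{KS13}. All alphabets and systems are
finite.\footnote{Admitting infinite implementations would not change thorough
refinement: sets of implementations are definable in the $\mu$-calculus, which
has the finite model property.}

\begin{definition}
A \emph{PMTS} over $\Sigma$ consists of states $S$, transitions
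$T\subseteq S\times\Sigma\times S$, parameters $P$ and, for each state $s$, a
Boolean formula $\Phi(s)$ over $P$ and $T(s)=\{(a,s')\mid(s,a,s')\in T\}$. The
\emph{admissible sets} of $s$ under a valuation $\nu\subseteq P$ are
\[\Tran_\nu(s)=\{M\subseteq T(s)\mid M\cup\nu\models\Phi(s)\}.\]
A \emph{BMTS} is a PMTS without parameters, and we then write $\Tran(s)$. An
\emph{MTS} is a BMTS given by sets $\Must(s)\subseteq\May(s)=T(s)$, with
$\Tran(s)=\{M\mid \Must(s)\subseteq M\subseteq\May(s)\}$. Transitions in
$\May(s)\setminus\Must(s)$ are \emph{optional}. An \emph{implementation} is an
MTS without optional transitions.
\end{definition}

We identify a specification with its initial state, and often define a BMTS by
listing admissible sets. Fixing a valuation $\nu$ turns a PMTS state $s$ into
a BMTS state $s^\nu$. For a relation $R$, we say that \emph{$M$ matches $N$
via $R$} if
\[\forall(a,x)\in M\ \exists(a,y)\in N: x\,R\,y\quad\text{and}\quad
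\forall(a,y)\in N\ \exists(a,x)\in M: x\,R\,y.\]

\begin{definition}[Modal and Thorough Refinement]
A relation $R$ on BMTS states is a \emph{refinement relation} if, whenever
$s\,R\,t$, every $M\in\Tran(s)$ matches some $N\in\Tran(t)$ via $R$.
\emph{Modal refinement} $\mr$ is the largest such relation. For PMTS states,
$s\mr t$ means that for every valuation $\mu$ there is $\nu$ with
$s^\mu\mr t^\nu$. We write $\sem s$ for the set of implementations $i\mr s$.
\emph{Thorough refinement} $s\tr t$ means $\sem s\subseteq\sem t$.
\end{definition}

Modal refinement is transitive and therefore implies thorough refinement. If
$u$ is an MTS state, then $M$ matches some $N\in\Tran(u)$ via $R$ iff
\begin{equation}\label{eq:mts}
\begin{split}
&\forall(a,x)\in M\ \exists(a,u')\in\May(u): x\,R\,u'\quad\text{and}\\
&\forall(a,u')\in\Must(u)\ \exists(a,x)\in M: x\,R\,u'.
\end{split}
\end{equation}
Between two MTS this gives the classical definition: may transitions on the
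left are answered by may transitions on the right, and must transitions on the
right by must transitions on the left.

We also use \emph{bounded} refinement on BMTS. The relation $\le^0$ contains
all pairs, and $s\le^{k+1}t$ holds if every $M\in\Tran(s)$ matches some
$N\in\Tran(t)$ via $\le^k$. Whether $s\le^k t$ depends only on the first $k$
steps of $s$. On any two finite systems, $\le^k$ equals $\mr$ for all large
$k$.

The state $\nil$ has no transitions, and its implementations are the
deadlocked states. The MTS state $\top$ has an optional loop under every
action, and every state refines it. For BMTS states, $s_1\vee\dots\vee s_k$ is
a new state whose admissible sets are those of all the $s_j$. Its
implementations are $\bigcup_j\sem{s_j}$, and it modally refines a BMTS state
iff every $s_j$ does.

\begin{example}\label{ex:classic}
The usual example of incompleteness is as follows~\cite{BKLS09}. The state
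$s_0$ has an optional transition $(a,s_1)$, and $s_1$ has an optional
transition $(a,\nil)$. The state $t_0$ has optional transitions $(a,\nil)$ and
$(a,t_1)$, and $t_1$ has a must transition $(a,\nil)$. Since
$\sem{s_1}=\sem\nil\cup\sem{t_1}$, we have $s_0\tr t_0$. However, $s_1$
refines neither $\nil$ nor $t_1$, so $s_0\not\mr t_0$.
\end{example}

\emph{Throughout the paper, all systems are pruned}: if
$(a,s')\in M\in\Tran_\nu(s)$, then $\Tran_\nu(s')\neq\emptyset$. Every MTS is
pruned. Any PMTS can be pruned without changing its implementations, by
repeatedly discarding the offending admissible sets. In a pruned BMTS, every
state with an admissible set has an implementation: choose one admissible set
in each such state.

An implementation $i$ is \emph{built on} $M$ if $T(i)$ matches $M$ via $\mr$.
So the implementations of a BMTS state are those built on its admissible sets.

\begin{lemma}\label{lem:step}
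Let $M$ be an admissible set of a BMTS state, $a$ an action and $\mathcal L$ a
set of implementations.
\begin{enumerate}
\item If all $a$-successors of all implementations built on $M$ lie in
$\mathcal L$, then $\sem{s'}\subseteq\mathcal L$ for every $(a,s')\in M$.
\item If every implementation built on $M$ has an $a$-successor in
$\mathcal L$, then $\sem{s'}\subseteq\mathcal L$ for some $(a,s')\in M$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choosing one implementation for the target of each transition of $M$ and
adding a root yields an implementation built on $M$. If a conclusion fails,
make the relevant choices outside $\mathcal L$. This contradicts the premise.
\qed\end{proof}

\section{Modal Refinement as Thorough Refinement in Context}\label{sec:fa}

We use structural parallel composition, which synchronizes on a set $\Gamma$
of actions and interleaves the others.

\begin{definition}
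For two PMTS with disjoint parameters, the \emph{parallel composition} has
states $s\parallel_\Gamma c$. Under a valuation $\mu\cup\rho$, such a state
has for each $M\in\Tran_\mu(s)$ and $K\in\Tran_\rho(c)$ the admissible set
\begin{align*}
M\parallel_\Gamma K={}&\{(a,s'\parallel_\Gamma c)\mid(a,s')\in M,\
a\notin\Gamma\}\\
&\cup\{(a,s\parallel_\Gamma c')\mid(a,c')\in K,\ a\notin\Gamma\}\\
&\cup\{(a,s'\parallel_\Gamma c')\mid(a,s')\in M,\ (a,c')\in K,\ a\in\Gamma\}.
\end{align*}
\end{definition}

Let $\clock$ be the implementation with one state and a loop under $\tick$,
and write $\hat s=s\parallel_\emptyset\clock$. This just adds a required
$\tick$-loop to every state.

\begin{theorem}[Full Abstraction]\label{thm:fa}
Let $s,t$ be states of pruned PMTS in which $\tick$ does not occur. The
following are equivalent:
\begin{enumerate}
\item $s\mr t$;
\item $s\parallel_\Gamma c\tr t\parallel_\Gamma c$ for all $\Gamma$ and all
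PMTS states $c$;
\item $\hat s\tr\hat t$.
\end{enumerate}
\end{theorem}
\begin{proof}
$1\Rightarrow2$. On BMTS, the pairs
$(u\parallel_\Gamma c,\,v\parallel_\Gamma c)$ with $u\mr v$ form a refinement
relation: if $M$ matches $N$, answer $M\parallel_\Gamma K$ by
$N\parallel_\Gamma K$. On PMTS, answer a valuation $\mu\cup\rho$ by
$\nu\cup\rho$, where $s^\mu\mr t^\nu$. Hence
$s\parallel_\Gamma c\mr t\parallel_\Gamma c$, which implies~2. The implication
$2\Rightarrow3$ is trivial.

$3\Rightarrow1$. Fix a valuation $\mu$ for $s$. If $\Tran_\mu(s)=\emptyset$,
then $s^\mu$ refines every state. Otherwise we build one implementation that
exhibits all the choices of $s^\mu$. Its states are the pairs $(u,M)$ with
$M\in\Tran_\mu(u)$, and its transitions are
\begin{align*}
(u,M)&\xrightarrow{\ a\ }(u',M')&&\text{for $(a,u')\in M$ and
$M'\in\Tran_\mu(u')$},\\
(u,M)&\xrightarrow{\tick}(u,M')&&\text{for $M'\in\Tran_\mu(u)$}.
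\end{align*}
As the system is pruned, the pairs $((u,M),\hat u^\mu)$ form a refinement
relation. Pick $M_0\in\Tran_\mu(s)$. Then $(s,M_0)\in\sem{\hat s}$, so by~3
there is $\nu$ with $(s,M_0)\mr\hat t^\nu$. Put
\[R=\{(u^\mu,v^\nu)\mid (u,M)\mr\hat v^\nu\text{ for some }
M\in\Tran_\mu(u)\}.\]
Let $(u^\mu,v^\nu)\in R$. The only $\tick$-successor of $\hat v^\nu$ is
$\hat v^\nu$ itself. Hence $(u,M)\mr\hat v^\nu$ holds for \emph{every}
$M\in\Tran_\mu(u)$. Given $M$, take $N\in\Tran_\nu(v)$ such that $(u,M)$ is
built on the corresponding admissible set of $\hat v^\nu$.

Each $(a,u')\in M$ gives rise to at least one $a$-successor $(u',M')$, and
this refines $\hat v'^{\nu}$ for some $(a,v')\in N$. Conversely, for each
$(a,v')\in N$ the state $\hat v'^{\nu}$ is refined by some $(u',M')$ with
$(a,u')\in M$. So $M$ matches $N$ via $R$. Thus $R$ is a refinement relation,
and it contains $(s^\mu,t^\nu)$.
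\qed\end{proof}

\begin{example}
In Example~\ref{ex:classic}, an implementation of $\hat s_0$ may perform $a$,
then refuse $a$, and offer it again after a $\tick$. No implementation of
$\hat t_0$ can, since $\hat t_0$ commits to $\nil$ or $t_1$ in the first step.
\end{example}

If $s$ is an MTS, so is $\hat s$. It is also the result of the classical
composition of MTS, which preserves modal refinement~\cite{LT88,HL89}. We use
that composition for the class of MTS in the next statement.

\begin{corollary}
On each of the classes of MTS, pruned BMTS and pruned PMTS, over arbitrary
finite alphabets, $\mr$ is the largest relation that is contained in $\tr$ and
preserved by parallel composition.
\end{corollary}

For PMTS, K\v ret\'insk\'y and Sickert replaced the modal refinement
of~\cite{BKL11} by the strictly coarser one used here, on intuitive grounds.
The corollary shows that their definition is the canonical one.

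\section{Complete Specifications}\label{sec:complete}

Outside any context, one would still like modal refinement to accept every
thorough refinement.

\begin{definition}
A PMTS state $t$ is \emph{complete} if $s\tr t$ implies $s\mr t$ for all
pruned PMTS states $s$. An MTS state $t$ is \emph{MTS-complete} if this
implication holds for all MTS states $s$.
\end{definition}

Each refinement holds for $s$ iff it holds for all $s^\mu$. Hence it suffices
to test completeness against BMTS states $s$, and we may assume
$\Tran(s)\neq\emptyset$. Both notions are invariant under modal equivalence,
i.e.\ mutual modal refinement.

\begin{example}
Let $t$ have optional $a$-transitions to the implementations $b.\nil$ and
$c.\nil$. It is not complete, as the state with the single admissible set
$\{(a,\,b.\nil\vee c.\nil)\}$ shows. It is MTS-complete, because an MTS whose
implementations lie in $\sem{b.\nil}\cup\sem{c.\nil}$ has a must transition
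under $b$ or $c$, and so refines one of the two.
\end{example}

The failure observed in~\cite{KS13} for deterministic PMTS has a general
reason: a complete specification makes no essential use of its parameters.

\begin{proposition}\label{prop:par}
A PMTS state $t$ is complete iff there is a valuation $\nu$ such that $t^\nu$
is complete and $t^{\mu}\mr t^\nu$ for all $\mu$.
\end{proposition}
\begin{proof}
The condition ``$t^\mu\mr t^\nu$ for all $\mu$'' says that $t$ and $t^\nu$ are
modally equivalent. It therefore suffices to find such a $\nu$ when $t$ is
complete. The BMTS state $\bigvee_\mu t^\mu$ thoroughly refines $t$, so it
modally refines some $t^\nu$.
\qed\end{proof}

For MTS, we can say exactly how far determinism may be relaxed. Call
$(a,u')\in\May(u)$ \emph{dominant} if $u''\mr u'$ for all
$(a,u'')\in\May(u)$. Call $(a,u')\in\Must(u)$ \emph{minimal} if every
$(a,u'')\in\Must(u)$ with $u''\mr u'$ also satisfies $u'\mr u''$. Let
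$\Core(t)$ consist of $t$ and all states reachable from it along transitions
that are dominant or minimal.

\begin{theorem}\label{thm:core}
An MTS state $t$ is complete iff every $u\in\Core(t)$ has a dominant
$a$-transition for each action $a$ occurring in $\May(u)$. In particular,
completeness of MTS is decidable in polynomial time.
\end{theorem}
\begin{proof}
`If' part. Relate a BMTS state $s$ to an MTS state $v$ if $s\tr u\mr v$ for
some $u\in\Core(t)$. We check~\eqref{eq:mts} for $M\in\Tran(s)$ and $v$.

Let $(a,s')\in M$. Then $u$ has an $a$-transition, hence a dominant one
$(a,g)$, and $g\in\Core(t)$. All $a$-successors of implementations of $u$
implement $g$, so $s'\tr g$ by Lemma~\ref{lem:step}(1). Moreover, $g\mr v'$
for some $(a,v')\in\May(v)$.

Let $(a,v')\in\Must(v)$. There is $(a,u')\in\Must(u)$ with $u'\mr v'$, and we
can take it minimal, so $u'\in\Core(t)$. Lemma~\ref{lem:step}(2) gives
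$(a,s')\in M$ with $s'\tr u'$. Thus we have a refinement relation, and it
contains every pair $(s,t)$ with $s\tr t$.

`Only-if' part. Let $u$ be complete. We show that it has the required dominant
transitions, and that the targets of its dominant and minimal transitions are
complete. The claim then follows by induction along $\Core(t)$.

Let $u_1,\dots,u_k$ be the $a$-successors of $u$, and let $s'$ be a BMTS state
with $\emptyset\neq\sem{s'}\subseteq\bigcup_j\sem{u_j}$. The state with the
single admissible set $\Must(u)\cup\{(a,s')\}$ refines $u$ thoroughly, hence
modally. So $s'\mr u_j$ for some $j$. Taking $s'=u_1\vee\dots\vee u_k$ yields
a dominant transition. For any dominant $(a,g)$, taking an arbitrary $s'\tr g$
yields $s'\mr u_j\mr g$, so $g$ is complete.

Let $(a,u')$ be minimal and $\emptyset\neq\sem{s'}\subseteq\sem{u'}$. Remove
from $\Must(u)$ all $(a,u'')$ with $u''\mr u'$, and add $(a,s')$. The removed
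targets are modally equivalent to $u'$. Hence the state with this single
admissible set refines $u$ thoroughly, and so modally. Only $(a,s')$ can
answer the must transition $(a,u')$, and therefore $s'\mr u'$.

The time bound holds since $\mr$ on MTS is computable in polynomial time.
\qed\end{proof}

\section{Completeness Checking}\label{sec:check}

We now let both sides come from the same class. For MTS, this restricts the
refining systems, and yet it makes the problem harder.

\begin{theorem}\label{thm:exp}
The following problems are EXPTIME-complete, and hard already over a fixed
alphabet:
\begin{enumerate}
\item whether a given MTS state is MTS-complete;
\item whether a given state of a pruned BMTS is complete;
\item whether a given state of a pruned PMTS is complete.
\end{enumerate}
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:hard}. For the upper bounds,
we first bring counterexamples into a finite tree shape. A \emph{BMTS term} is
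either an implementation, called a leaf, or a new state with at least one
admissible set, all of whose targets are BMTS terms. An \emph{MTS term} is
either a leaf or a new MTS state whose targets are MTS terms. Different
occurrences of a subterm are separate copies. A \emph{counterexample} for $t$
is a state $s$ with $s\tr t$ and $s\not\mr t$.

\begin{lemma}\label{lem:term}
If a BMTS state $t$ has a BMTS counterexample, it has one that is a BMTS term.
If it has an MTS counterexample, it has one that is an MTS term.
\end{lemma}
\begin{proof}
Let $s$ be a counterexample, and choose $k$ with $s\not\le^k t$. Unfold $s$ to
depth $k$ and replace each state at depth $k$ by one of its implementations.
The resulting term $s'$ satisfies $s'\mr s\tr t$ and $s'\not\le^k t$.
\qed\end{proof}

\subsection{Splitting for MTS}

We define $s\rhd(s_0,s_1)$ on MTS terms by two rules.
\begin{description}
\item[(M1)] Let $(a,x)$ be an optional transition of the root $s$. Then $s_0$
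omits it, and $s_1$ makes it a must transition.
\item[(M2)] Let $(a,x)$ be a must transition of the root and
$x\rhd(x_0,x_1)$. Then $s_j$ replaces it by a must transition $(a,x_j)$ and an
optional transition $(a,x_{1-j})$.
\end{description}
The optional transition in (M2) is needed because an implementation may
contain several copies of $x$.

\begin{proposition}\label{prop:msplit}
An MTS state $t$ fails to be MTS-complete iff there are MTS terms with
$s\rhd(s_0,s_1)$, $s_0\mr t$, $s_1\mr t$ and $s\not\mr t$.
\end{proposition}
\begin{proof}
We first show $\sem s=\sem{s_0}\cup\sem{s_1}$ by induction on the rules. In
(M1), both $s_j$ refine $s$. An implementation of $s$ implements $s_1$ if one
of its $a$-successors implements $x$, and implements $s_0$ otherwise. In (M2),
the three terms allow the same successors, and having an $a$-successor in
$\sem x$ means having one in $\sem{x_0}$ or in $\sem{x_1}$. This proves the
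equality, and with it the `if' part.

For the converse, give leaves weight $0$, and other terms the weight
\[w(s)=\sum_{(a,x)\text{ must}}4^{w(x)}+
\sum_{(a,x)\text{ optional}}2\cdot4^{w(x)},\]
summing over the transitions of the root. If $s\rhd(s_0,s_1)$, then
$w(s_j)<w(s)$. This is clear for (M1). For (M2), by induction the summand
$4^{w(x)}$ is replaced by at most $3\cdot4^{w(x)-1}$.

By Lemma~\ref{lem:term}, there is a counterexample $s$ that is an MTS term of
least weight. It is not an implementation, since for implementations $\tr$
implies $\mr$. So it has an optional transition reachable along must
transitions, and thus $s\rhd(s_0,s_1)$ for some $s_0,s_1$. These thoroughly
refine $t$ and are lighter than $s$. Hence they modally refine $t$.
\qed\end{proof}

\subsection{Splitting for BMTS}

In a BMTS, the case distinction can be recorded inside the term. We define
$s\to s'$ by two rules, where $M\uplus\{(a,x)\}$ is an admissible set of the
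root $s$.
\begin{description}
\item[(B1)] If $x=x_0\vee x_1$ for terms $x_0,x_1$, replace this set by the
three sets $M\cup\{(a,x_0)\}$, $M\cup\{(a,x_1)\}$ and
$M\cup\{(a,x_0),(a,x_1)\}$.
\item[(B2)] If $x\to x'$, replace this set by $M\cup\{(a,x')\}$.
\end{description}

\begin{proposition}\label{prop:bsplit}
A BMTS state $t$ fails to be complete iff there are BMTS terms with $s\to s'$,
$s'\mr t$ and $s\not\mr t$.
\end{proposition}
\begin{proof}
Both rules preserve the implementations. In (B1), an implementation built on a
new set is built on the old one. One built on the old set is built on $M$
together with those $(a,x_j)$ for which it has an $a$-successor in
$\sem{x_j}$, and there is at least one such $j$. For (B2), being built on a
set depends only on the implementations of its targets. The `if' part follows.

Call a term \emph{flat} if all targets of its root are implementations. We
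claim that every term can be rewritten to a flat one. By induction on the
height and (B2), we may assume that all targets of the root are flat. A flat
target with only one admissible set is an implementation. Any other flat
target is $x_0\vee x_1$, where the flat terms $x_0,x_1$ partition its
admissible sets. Applying (B1) then replaces one admissible set by three, each
with a smaller value of $\sum_{(a,x)}(|\Tran(x)|-1)$. This process terminates,
which proves the claim.

A flat term is a disjunction of implementations, so it is not a
counterexample. Now take a counterexample from Lemma~\ref{lem:term} and
rewrite it to a flat term. All terms in the sequence thoroughly refine $t$.
The first does not modally refine $t$ and the last does, so some step is as
required.
\qed\end{proof}

\subsection{The Algorithm}

The two criteria mention modal refinement only. We can therefore search for
the terms bottom-up, remembering only which states they refine.

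Fix a BMTS with state set $Q$. The \emph{type} of a BMTS state $s$ is
$\tau(s)=\{q\in Q\mid s\mr q\}$. For $U\subseteq\Sigma\times2^Q$, put
\begin{align*}
\acc(U)&=\{q\in Q\mid U\text{ matches some }N\in\Tran(q)\text{ via }\ni\},\\
\cov(U)&=\{(a,q)\mid q\in X\text{ for some }(a,X)\in U\}.
\end{align*}
With $\tau(M)=\{(a,\tau(x))\mid(a,x)\in M\}$, the definition of $\mr$ gives
\begin{equation}\label{eq:type}
\tau(s)=\bigcap_{M\in\Tran(s)}\acc(\tau(M)).
\end{equation}
There are doubly exponentially many sets $U$, but we need not list them. The
next lemma is proved in Appendix~\ref{app:types}.

\begin{lemma}\label{lem:types}
The following are computable in time exponential in the size of the BMTS:
\begin{enumerate}
\item given $\mathcal A\subseteq2^Q$ and
$V_1,\dots,V_m\subseteq\Sigma\times2^Q$ with $m\le4$, all tuples
$(\acc(U\cup V_1),\dots,\acc(U\cup V_m))$ with
$U\subseteq\Sigma\times\mathcal A$;
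\item the set $\mathcal I$ of types of implementations.
\end{enumerate}
\end{lemma}

\begin{proof}[of the upper bounds in Theorem~\ref{thm:exp}]
\emph{BMTS.} By~\eqref{eq:type}, the set $\mathcal T$ of types of BMTS terms
is the least family that contains $\mathcal I$, is closed under binary
intersection, and contains $\acc(U)$ for all
$U\subseteq\Sigma\times\mathcal T$.

Let $a\in\Sigma$, $U\subseteq\Sigma\times\mathcal T$ and
$Z\in\mathcal T\cup\{Q\}$. Here $U$ describes the rest of the rewritten
admissible set, and $Z$ the other admissible sets of the root. Abbreviate
\[f(X_1,\dots,X_k)=Z\cap\acc(U\cup\{(a,X_1),\dots,(a,X_k)\}).\]
The pairs $(\tau(s),\tau(s'))$ with $s\to s'$ form the least set that, for all
such $a,U,Z$,
\begin{itemize}
\item contains $\bigl(f(X_0\cap X_1),\ f(X_0)\cap f(X_1)\cap f(X_0,X_1)\bigr)$
for all $X_0,X_1\in\mathcal T$, by (B1), and
\item contains $(f(X),f(X'))$ whenever it contains $(X,X')$, by (B2).
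\end{itemize}
There are exponentially many types and pairs, so Lemma~\ref{lem:types} lets us
compute both sets in exponential time. By Proposition~\ref{prop:bsplit}, $t$
is complete iff no pair $(X,X')$ has $t\in X'\setminus X$.

\emph{PMTS.} By Proposition~\ref{prop:par}, exponentially many completeness
and modal refinement tests on BMTS of the original size suffice.

\emph{MTS.} Let $D\subseteq E$ be the must and may transitions of the root of
an MTS term. Their \emph{profile} is the pair $(A,C)$, where $C=\cov(\tau(D))$
and
\[A=\{q\mid\forall(a,X)\in\tau(E)\ \exists(a,q')\in\May(q):q'\in X\}.\]
The type of the term is $\{q\in A\mid\Must(q)\subseteq C\}$. The empty
collection of transitions has profile $(Q,\emptyset)$. The profile of one
transition is determined by its action, its modality and the type of its
target. Uniting two collections combines their profiles into
$(A\cap A',C\cup C')$. Starting from $\mathcal I$, we can thus compute all
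profiles and types of MTS terms by saturation, in exponential time.

A second saturation gives all triples $(\tau(s),\tau(s_0),\tau(s_1))$ with
$s\rhd(s_0,s_1)$. Indeed, such a triple is determined by the action $a$, the
profile of the untouched transitions, and either the type of $x$ in (M1) or
the triple of $x$ in (M2). By Proposition~\ref{prop:msplit}, $t$ is
MTS-complete iff no triple $(X,X_0,X_1)$ has
$t\in(X_0\cap X_1)\setminus X$.
\qed\end{proof}

\section{Completion}\label{sec:repair}

A deterministic hull achieves completeness by admitting more implementations.
We now determine the cost of keeping the implementations unchanged. The proofs
are in Appendix~\ref{app:repair}.

\begin{theorem}\label{thm:up}
Let $t$ be a state of a PMTS with $n$ states and $k$ parameters. There is a
BMTS with at most $2^{2^{n2^k}}$ states and a complete state $t'$ in it such
that $\sem{t'}=\sem t$. In particular, $s\tr t$ iff $s\mr t'$, for all pruned
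$s$.
\end{theorem}

None of the exponentials can be removed, even if the completion may use
parameters.

\begin{theorem}\label{thm:low}
For every $n\ge1$ there are
\begin{enumerate}
\item an MTS with $4n+5$ states over three actions such that every complete
PMTS with the same implementations has at least $2^{2^n}$ states;
\item a PMTS with $2n+5$ states, $n+1$ parameters and obligations of constant
size over two actions such that every complete PMTS with the same
implementations has at least $2^{2^{2^n}}$ states.
\end{enumerate}
\end{theorem}

Boolean obligations are needed for the repair even if one is interested in MTS
only.

\begin{theorem}\label{thm:none}
There is an MTS with seven states such that no finite MTS with the same
implementations is MTS-complete.
\end{theorem}

\section{Conclusions}\label{sec:concl}

Modal refinement is exactly the part of thorough refinement that survives
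parallel composition. The specifications on which nothing is lost can be
recognized, and every specification can be turned into one at a cost that we
have determined. The table summarizes the results, for finite pruned systems.
Our full abstraction proof needs a fresh action that is not synchronized. We
leave open which relation is obtained if only fully synchronous contexts are
allowed.

\begin{center}\small
\begin{tabular}{|l|ccc|}
\hline
&MTS&BMTS&PMTS\\\hline
largest precongruence in $\tr$&$\mr$&$\mr$&$\mr$\\
complete within the class&EXPTIME-c.&~EXPTIME-c.~&EXPTIME-c.\\
complete against all PMTS&in P&EXPTIME-c.&EXPTIME-c.\\
states of a completion&doubly exp.&doubly exp.&triply exp.\\\hline
\end{tabular}
\end{center}

\appendix
\section*{Appendix: Proofs}

\section{Computing Types: Proof of Lemma~\ref{lem:types}}\label{app:types}

\emph{Part 1.} Note that $U$ matches $N$ via $\ni$ iff $N\subseteq\cov(U)$ and
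$\{a\}\times X$ meets $N$ for each $(a,X)\in U$.

Let $U\subseteq\Sigma\times\mathcal A$ and $C=\cov(U)$. For each $j$ and each
$q\in\acc(U\cup V_j)$, fix a witness $N_{j,q}\in\Tran(q)$. Put
\[U^*=\{(a,X)\in\Sigma\times\mathcal A\mid\{a\}\times X\text{ is contained in
$C$ and meets every }N_{j,q}\}.\]
Then $U\subseteq U^*$ and $\cov(U^*)=C$. Hence every set matched by
$U^*\cup V_j$ is matched by $U\cup V_j$. Conversely, $U^*\cup V_j$ still
matches every $N_{j,q}$. So $U^*$ gives the same tuple as $U$.

The set $U^*$ is determined by at most $4|Q|+1$ subsets of $\Sigma\times Q$.
We enumerate all choices of these subsets, form the corresponding subset of
$\Sigma\times\mathcal A$, and evaluate $\acc$ by trying all $N$. This takes
exponential time.

\medskip\noindent
\emph{Part 2.} Let $\mathcal C\subseteq2^Q$ be the largest family such that
each $X\in\mathcal C$ has some $U_X\subseteq\Sigma\times\mathcal C$ with
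$X\subseteq\acc(U_X)$. By Part~1, it is computable in exponential time by
successive elimination. By~\eqref{eq:type}, $\mathcal I\subseteq\mathcal C$.

Regard $\mathcal C$ as an implementation with $T(X)=U_X$. The pairs $(X,q)$
with $q\in X$ form a refinement relation. So every member of $\mathcal C$ is
contained in a member of $\mathcal I$. In particular, the maximal members of
$\mathcal C$ belong to $\mathcal I$.

Let $\mathcal I'$ be the least family that contains these maximal members and
contains $\acc(U)$ for all $U\subseteq\Sigma\times\mathcal I'$. It is
computable in exponential time, and $\mathcal I'\subseteq\mathcal I$
by~\eqref{eq:type}.

For the other inclusion, let $i$ be an implementation. Write
$\tau^k(i)=\{q\mid i\le^kq\}$, and choose $k$ with $\tau^k(i)=\tau(i)$. Unfold
$i$ to depth $k$. Replace each state $x$ at depth $k$ by an implementation
whose type is maximal in $\mathcal C$ and contains $\tau(x)$. The result $i'$
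has its type in $\mathcal I'$. Enlarging the types of successors can only
enlarge $\acc$, so
\[\tau(i)\subseteq\tau(i')\subseteq\tau^k(i')=\tau^k(i)=\tau(i).\]
Thus $\tau(i)\in\mathcal I'$. \qed

\section{Completeness Checking: Lower Bounds in
Theorem~\ref{thm:exp}}\label{app:hard}

By~\cite{CKS81}, alternating polynomial space equals EXPTIME. By padding, we
can fix an alternating Turing machine with an EXPTIME-complete acceptance
problem that uses only the $n$ cells of its input and halts on every path. We
assume that its initial state is universal and that it has two instructions
for each non-halting state and tape symbol. We construct specifications that
are incomplete iff the machine accepts. This suffices, as EXPTIME is closed
under complement.

A \emph{label} is a tuple $(p,\gamma,\theta_0,\theta_1)$ of a control state, a
symbol and two instructions. If $p$ is universal, these are the two
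instructions for $(p,\gamma)$. If $p$ is existential, $\theta_0=\theta_1$ is
one of them. If $p$ is accepting, both do nothing. Rejecting states have no
labels. Let $\Lambda$ be the set of labels, and $\lambda_0$ the label of the
initial configuration. Our alphabet is $\Lambda\cup\{0,1,a\}$.

For each cell $j$ we define a deterministic top-down automaton on
$\Lambda$-labelled infinite binary trees. Its state $q$ stores the control
state, the head position and the content of cell $j$. Its initial state $q^j$
stores their initial values. The transition $\delta(q,\lambda)=(q_0,q_1)$ is
defined for $\lambda=(p,\gamma,\theta_0,\theta_1)$ if $p$ is the stored state,
the head stays on the tape, and $\gamma$ is the stored symbol in case the head
is on cell $j$. The state $q_d$ results from executing $\theta_d$.

Together, the $n$ automata store the true configuration and check every label
against it. So the machine accepts iff all of them have a run on a common
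tree. In that case the tree can be taken to be a finite accepting computation
tree with its leaves repeated forever. We turn it into an implementation $x^*$
with tree edges $0$ and $1$, loops at the leaves, and a transition
$(\lambda,\nil)$ at each node with label $\lambda$.

\subsection{MTS}

Whenever $\delta(q,\lambda)=(q_0,q_1)$, create a state $[q,\lambda]$. It has
the must transition $(\lambda,\top)$ and optional transitions
$(d,[q_d,\lambda'])$ for $d\in\{0,1\}$ and all $\lambda'$ for which this state
exists. Put $b_j=[q^j,\lambda_0]$ for $1\le j\le n$. A further state $b_0$ has
must loops under $0$ and $1$ and optional transitions $(\lambda,\top)$ for all
$\lambda\in\Lambda$.

If the machine accepts, $x^*$ implements all of $b_0,\dots,b_n$. Conversely,
take a common implementation. Because of $b_0$, we can repeatedly select a
$0$-successor and a $1$-successor. By induction, every selected state
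implements some $[q,\lambda]$ of each automaton, where $\lambda$ is the unique
label it enables. This gives a tree with runs of all the automata. So the
$b_j$ have a common implementation iff the machine accepts.

Let $y$ have the must transitions $(a,b_0),\dots,(a,b_n)$ and the optional
transition $(a,\top)$. Let $t$ have the optional transitions $(a,\nil)$ and
$(a,y)$.

Suppose that $x$ is a common implementation. Let $u$ have only the optional
transition $(a,x)$, and $s$ only the optional transition $(a,u)$. Then
$\sem u\subseteq\sem\nil\cup\sem y$, so $s\tr t$. But $u$ refines neither
$\nil$ nor $y$, so $t$ is not MTS-complete.

Suppose that there is no common implementation. We claim the following for
every state $v$ of our system, action $e$ and MTS state $s'$: if $\sem{s'}$ is
contained in the union of the sets $\sem{v'}$ with $(e,v')\in\May(v)$, then it
is contained in one of them. By Lemma~\ref{lem:step} and~\eqref{eq:mts}, the
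claim makes $\tr$ a refinement relation between MTS states and the states of
our system. Hence it implies that $t$ is MTS-complete.

The claim is trivial if $v$ has at most one $e$-successor, or if $\top$ is one
of them. Two cases remain.
\begin{itemize}
\item Let $v=[q,\lambda]$ and $e\in\{0,1\}$. The implementation of $s'$ that
keeps only must transitions enables some label $\lambda'$. So all
implementations of $s'$ enable $\lambda'$, and only $[q_e,\lambda']$ allows
this.
\item Let $v=t$. If $s'$ has no transitions, then $s'\tr\nil$. If it has a
must transition, then $s'\tr y$. Otherwise it has an implementation with
exactly one transition at the root. This implements $y$, so its successor
implements all $b_j$, a contradiction.
\end{itemize}

\subsection{BMTS and PMTS}

Make each automaton state $q$ a BMTS state, with an admissible set
$\{(\lambda,\top),(0,q_0),(1,q_1)\}$ whenever $\delta(q,\lambda)=(q_0,q_1)$.
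Prune this system, which takes polynomial time. If some $q^j$ loses all its
admissible sets, the machine rejects and we output the complete state $\nil$.
As before, $q^1,\dots,q^n$ have a common implementation iff the machine
accepts. None of them is implemented by $\nil$.

Each state $q$ is complete. Indeed, let $s\tr q$ and $M\in\Tran(s)$. All
implementations built on $M$ enable exactly the actions of $M$, so they are
built on one and the same $N\in\Tran(q)$. As $N$ has one target per action,
Lemma~\ref{lem:step}(1) shows that $M$ matches $N$ via $\tr$. So $\tr$,
restricted on the right to these states and $\top$, is a refinement relation.

Let $t$ have the two admissible sets
\[N_1=\{(a,\nil)\},\qquad
N_2=\{(a,\nil),(a,\top),(a,q^1),\dots,(a,q^n)\}.\]

Suppose that $x$ is a common implementation. Every implementation built on
$M=\{(a,\nil),(a,\nil\vee x)\}$ is built on $N_1$ or $N_2$. However, $M$
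matches neither via $\mr$, since $\nil\vee x\not\mr\nil$ and no target of $M$
refines $q^1$. So $t$ is not complete.

Suppose that there is no common implementation. Let $s\tr t$ and
$M\in\Tran(s)$. Then $M$ is a non-empty set of $a$-transitions.
\begin{itemize}
\item If all targets of $M$ have only deadlocked implementations, then $M$
matches $N_1$ via $\mr$.
\item If some target has no deadlocked implementation, then all
implementations built on $M$ are built on $N_2$. By Lemma~\ref{lem:step}(2),
each target of $N_2$ is refined by a target of $M$ thoroughly, hence modally.
Every target of $M$ refines $\top$. So $M$ matches $N_2$ via $\mr$.
\item Otherwise $\nil$ implements all targets, and some target has a
non-deadlocked implementation $x$. The implementation with transitions
$(a,\nil)$ and $(a,x)$ is built on $M$, hence on $N_2$. Then $x$ implements
all $q^j$, a contradiction.
\end{itemize}
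Thus $s\mr t$, and $t$ is complete. Hardness for PMTS follows, as they include
BMTS. \qed

\section{Completion}\label{app:repair}

\subsection{Proof of Theorem~\ref{thm:up}}

Take types with respect to the disjoint union of the $2^k$ BMTS obtained by
fixing the parameters. Then $|\mathcal I|\le2^{n2^k}$. The states of the new
BMTS are the sets $K\subseteq\mathcal I$. A set $N$ of transitions with
non-empty targets is admissible for $K$ if $\acc(U)\in K$ for every
$U\subseteq\Sigma\times\mathcal I$ that matches $N$ via $\in$. Put
\[t'=\{X\in\mathcal I\mid t^\nu\in X\text{ for some }\nu\}.\]
For a BMTS state $s$, let $K_s=\{\tau(i)\mid i\in\sem s\}$.

\smallskip\noindent
\emph{Claim 1. If $K_s\subseteq K$, then $s\mr K$.}
We show that these pairs form a refinement relation. Answer $M\in\Tran(s)$ by
$N=\{(a,K_{s'})\mid(a,s')\in M\}$. It remains to see that $N\in\Tran(K)$. Let
$U$ match $N$ via $\in$. For all $(a,X)\in U$ and $(a,s')\in M$ with
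$X\in K_{s'}$, choose an implementation of $s'$ of type $X$, and make it an
$a$-successor of a new root $i$. Then $i$ is built on $M$ and $\tau(T(i))=U$.
Hence $\acc(U)=\tau(i)\in K$.

\smallskip
In particular, every non-empty $K$ has an implementation, so the new system is
pruned. The state $\emptyset$ has no admissible set.

\smallskip\noindent
\emph{Claim 2. If $i\in\sem K$, then $X\subseteq\tau(i)$ for some $X\in K$.}
It suffices to prove this with $\tau^m(i)$ in place of $\tau(i)$, by induction
on $m$. For $m=0$ it holds since $K\ne\emptyset$. Let $i$ be built on
$N\in\Tran(K)$. For all $(a,i')\in T(i)$ and $(a,K')\in N$ with $i'\mr K'$,
choose $X\in K'$ with $X\subseteq\tau^m(i')$ and put $(a,X)$ into $U$. Then
$U$ matches $N$ via $\in$, so $\acc(U)\in K$. Whenever $U$ matches a set via
$\ni$, the set $T(i)$ matches it via $\le^m$. Hence
$\acc(U)\subseteq\tau^{m+1}(i)$.

\smallskip
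By Claim~1, $s\tr t$ implies $s\mr t'$. In particular,
$\sem t\subseteq\sem{t'}$. Claim~2 gives $\sem{t'}\subseteq\sem t$. So $t'$ is
complete and has the same implementations as $t$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

By Proposition~\ref{prop:par}, it suffices to bound the size of complete BMTS.
Both parts use the same counting argument.

Suppose that every vector $x\in\{0,1\}^J$ is represented by an implementation,
also written $x$. Suppose also that we have states $b_{j,\beta}$, not
implemented by $\nil$, such that $x\mr b_{j,\beta}$ iff $x_j=\beta$. Let
$\mathcal L$ consist of the implementations for which
\begin{itemize}
\item all $0$-successors are deadlocked, or
\item all $1$-successors are deadlocked, or
\item for some $j\in J$ and $\beta\in\{0,1\}$, a $0$-successor implements
$b_{j,\beta}$ and a $1$-successor implements $b_{j,1-\beta}$.
\end{itemize}
For $K\subseteq\{0,1\}^J$, let $u_K$ have the single admissible set
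\[M_K=\Bigl\{\Bigl(0,\ \nil\vee\bigvee_{x\in K}x\Bigr),\
\Bigl(1,\ \nil\vee\bigvee_{x\notin K}x\Bigr)\Bigr\}.\]
A vector in $K$ and a vector outside $K$ differ in some coordinate, so
$\sem{u_K}\subseteq\mathcal L$.

\smallskip\noindent
\emph{Claim. If a BMTS has for each $K$ a state $v_K$ with $u_K\mr v_K$ and
$\sem{v_K}\subseteq\mathcal L$, then it has at least $2^{2^{|J|}}$ states.}

Let $M_K$ match $N\in\Tran(v_K)$ via $\mr$, and pick $(0,w_K)\in N$. Every
target of $N$ is implemented by $\nil$. Every $x\in K$ implements $w_K$, and
every $x\notin K$ implements the $1$-targets of $N$. If some $x\notin K$
implemented $w_K$, then the implementation with transitions
$(0,\nil),(0,x),(1,\nil),(1,x)$ would be built on $N$. But it is not in
$\mathcal L$. Thus $K=\{x\mid x\mr w_K\}$, and the states $w_K$ are pairwise
distinct.

\medskip\noindent
\emph{Part 1.} Let $J=\{1,\dots,n\}$ and $\Sigma=\{0,1,a\}$. Represent $x$ by
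an $a$-path of $n$ states, the $j$-th of which has the transition
$(x_j,\nil)$. Let $b_{1,\beta}$ have the must transition $(\beta,\top)$, and
$b_{j+1,\beta}$ the must transition $(a,b_{j,\beta})$. Let $e_{j,\beta}$ have
the must transitions $(0,b_{j,\beta})$ and $(1,b_{j,1-\beta})$. All these
states also have may transitions to $\top$ under every action. For
$d\in\{0,1\}$, let $e_d$ have the optional transition $(d,\nil)$ and optional
transitions to $\top$ under the other two actions.

Then $\mathcal L$ is the union of the sets $\sem{e_d}$ and
$\sem{e_{j,\beta}}$. Let $t$ have an optional $a$-transition to each of these
$2n+2$ states. With $\nil$ and $\top$, there are $4n+5$ states.

Let $t'$ be a complete BMTS state with $\sem{t'}=\sem t$. The state with the
single admissible set $\{(a,u_K)\}$ refines $t'$ thoroughly, hence modally. So
$u_K\mr v_K$ for some $(a,v_K)$ in an admissible set of $t'$.
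Lemma~\ref{lem:step}(1) gives $\sem{v_K}\subseteq\mathcal L$, and the claim
applies.

\medskip\noindent
\emph{Part 2.} Let $J=\{0,1\}^n$ and $\Sigma=\{0,1\}$. Represent $x$ by the
tree whose maximal paths are the words $j\,x_j$ for $j\in J$. The state
$b_{j,\beta}$ requires a path $j\beta$ and allows everything else.

We obtain these states from parameters $p_1,\dots,p_{n+1}$. For $d\in\{0,1\}$,
take states $g^d_1,\dots,g^d_{n+1}$ and put $g^d_{n+2}=\top$. The state
$g^d_m$ has transitions to $g^d_{m+1}$ and to $\top$ under both actions, and
the obligation
\[\bigl(p_m\Rightarrow(1,g^d_{m+1})\bigr)\wedge
\bigl(\neg p_m\Rightarrow(0,g^d_{m+1})\bigr),\]
except that $p_{n+1}$ is negated for $d=1$. Under the valuation $j\beta$, the
states $g^0_1$ and $g^1_1$ are $b_{j,\beta}$ and $b_{j,1-\beta}$. The initial
state $t$ has the transitions $(d,\nil),(d,\top),(d,g^d_1)$ for $d\in\{0,1\}$,
and the obligation
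\[\bigl((0,g^0_1)\wedge(1,g^1_1)\bigr)\vee
\bigvee_{d\in\{0,1\}}\bigl(\neg(d,\top)\wedge\neg(d,g^d_1)\bigr).\]
There are $2n+5$ states, and $\sem t=\mathcal L$. For a complete BMTS state
$t'$ with $\sem{t'}=\mathcal L$, the claim applies with $v_K=t'$. \qed

\subsection{Proof of Theorem~\ref{thm:none}}

The alphabet is $\{0,1,a\}$. Besides $\nil$ and $\top$, the system has the
following five states.
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
state&must&optional\\\hline
$t$&&$(a,\nil),\ (a,y)$\\
$y$&$(a,b),\ (a,c_0)$&$(a,\top)$\\
$b$&$(a,b)$&$(0,\top),\ (1,\top)$\\
$c_0$&$(0,\top)$&$(a,c_0),\ (a,c_1)$\\
$c_1$&$(1,\top)$&$(a,c_0),\ (a,c_1)$\\\hline
\end{tabular}
\end{center}
Every common implementation of $b$ and $c_0$ has an infinite $a$-path on which
each state enables exactly one of $0$ and $1$. For $k\ge1$, let $x_k$ be a
finite implementation with a single infinite $a$-path, along which these
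actions spell $0^k1^\omega$. It implements $b$ and $c_0$. Let $u_k$ have only
the optional transition $(a,x_k)$, and $s_k$ only the optional transition
$(a,u_k)$. Then $s_k\tr t$.

Suppose that $t'$ is an MTS-complete MTS state with $\sem{t'}=\sem t$. Then
$s_k\mr t'$. So there are $(a,v_k)\in\May(t')$ and $(a,w_k)\in\May(v_k)$ with
$u_k\mr v_k$ and $x_k\mr w_k$. By Lemma~\ref{lem:step}(1),
$\sem{v_k}\subseteq\sem\nil\cup\sem y$.

As $u_k$ has no must transitions, neither has $v_k$. Hence, for every
$i\in\sem{w_k}$, the implementation with the single transition $(a,i)$
implements $v_k$, and therefore $y$. It follows that
$\sem{w_k}\subseteq\sem b\cap\sem{c_0}$.

Apply this to the implementation of $w_k$ that keeps only must transitions. We
obtain an infinite path of must $a$-transitions from $w_k$ on which every
state has a must transition under $0$ or $1$. Every implementation of $w_k$
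contains an $a$-path that enables the same sequence of actions. So at most one
of $x_1,x_2,\dots$ implements $w_k$. The states $w_k$ are therefore pairwise
distinct, which is impossible in a finite system. \qed

\end{document}
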